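\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\allowdisplaybreaks

\begin{document}
\title{The Optimal Rate of Gradient Coding with Biased Compression for Distributed Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Limited uplinks and stragglers both slow down distributed learning (DL). Li, Xiao and Skoglund recently addressed them together by combining gradient coding with biased compression. They proved a rate of $O(1/\sqrt T)$ for smooth losses, assuming bounded heterogeneity, bounded compression discrepancy and a relative compression error $\delta<1/2$. We determine the optimal rate for this problem. Our method, \textbf{Mod}ular Gradient \textbf{Co}ding (MODCO), reduces local gradients modulo an adaptive scale and protects the residues with a channel code drawn from shared randomness. Each non-straggler still sends one compressed vector per iteration. For every data allocation and every $\delta<1$, MODCO converges at rate $O(1/T)$, provided only that the global loss is $L$-smooth and bounded below. With $N$ devices, straggler probability $p$, initial gap $\Delta$ and fractional repetition of redundancy $d\le N/2$, the average squared gradient norm is
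\[
O\left(\frac{L\Delta}{T}\left[1+\frac{\ln(N/d)}{d\,\ln\frac{1}{p+(1-p)\delta}}\right]\right).
\]
For large $T$, we prove a lower bound that matches this up to an absolute constant. It covers all randomized methods and all allocations with the same load, and it holds even under bounded heterogeneity.
\end{abstract}

\section{Introduction}
In distributed learning (DL), a server trains a model on data stored at many devices. The server repeatedly broadcasts the model, and the devices reply with information about their local gradients. Two obstacles keep this process from running at the speed of centralized gradient descent.

One is the \textbf{communication bottleneck}. Devices compress their replies, often with biased functions such as sign-bit quantization or top-$K$ sparsification. The usual remedy for the bias is error feedback \cite{seide,karimireddy}, which was analyzed under partial participation in \cite{lili}. The variant EF21-PP \cite{ef21pp} converges at rate $O(1/T)$ when every local loss is smooth, as does DASHA-PP \cite{dasha} for unbiased compression. Lower bounds for compressed training without stragglers or redundancy were given in \cite{huang}, together with a nearly optimal method that spends several rounds on each model update.

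The other is the presence of \textbf{stragglers}, whose replies do not arrive in time. Gradient coding stores each part of the data on several devices, so that the remaining replies determine the gradient exactly \cite{tandon} or approximately \cite{bitar}. Redundancy can also shorten the replies when they are transmitted without distortion \cite{ye,kadhe}. Coded replies with lossy compression are studied in \cite{onebit,song,bcgc}.

The work closest to ours is by Li, Xiao and Skoglund \cite{source}. Their method, COCO-EF, applies biased compression and error feedback to a stochastic gradient code. Their main theorem bounds the average squared gradient norm by $O(1/\sqrt T)$. It asks for smoothness of the global loss only. However, it needs bounded heterogeneity, a pairwise balanced allocation, a relative compression error $\delta<1/2$, and a bound on the discrepancy between compression and summation. It does not say which rate is best possible, or how much of the cost of compression can be recovered through redundancy.

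We answer both questions with a method called Modular Gradient Coding (MODCO). It rests on two observations. First, the server needs only the sum of the local gradients. Their residues modulo a suitable scale therefore suffice, however large or irregular the gradients are. Second, on a random input, a biased compression function followed by straggling acts as a noisy channel whose quality is controlled by the single number $p+(1-p)\delta$. Devices that store the same data provide parallel uses of this channel.

Our results relate to earlier work in the following ways.
\begin{itemize}
\item Relative to \cite[Theorem 1]{source}, we remove the four conditions listed above and improve the rate to $O(1/T)$. The uplink is unchanged. We additionally use shared randomness and one extra broadcast scalar, and we take the compression calls to be independent. A change of method is necessary, since COCO-EF cannot beat $1/\sqrt T$ (Proposition~\ref{prop:coco}).
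\item The bounds in \cite{ef21pp,dasha} involve the smoothness constants of the local losses, which may be infinite under the assumptions of \cite{source}. Our bound involves only the global constant, and its compression and straggler penalty decreases with the redundancy.
\item Several of our tools are known. Computing a sum from residues goes back to K\"orner and Marton \cite{km}. Bonawitz et al.\ \cite{bonawitz} combined modular wrapping with the randomized Hadamard transform \cite{suresh} and an adaptively tuned bin size for secure aggregation, without a convergence analysis. Our scale update is in the spirit of zooming quantizers \cite{brockett}, and its analysis resembles that of stochastic line search \cite{paquette}. Coding across the replicas of a fractional repetition scheme appears in \cite{kadhe}, and our decoder uses the random coding argument for mismatched metrics \cite{merhav}. Our hard instance adapts the chain functions of \cite{carmon,arjevani} and uses zero-sum masks as in secure aggregation. Coupon collection was used to study stragglers in \cite{bcc}.
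\end{itemize}

The contributions of this paper are the following.
\begin{itemize}
\item We prove an $O(1/T)$ rate for every allocation and every $\delta<1$, with no assumption on the local losses beyond differentiability (Theorem~\ref{thm:upper}). The bound has no logarithmic factor in $T$ or in the dimension.
\item We prove a lower bound for all randomized methods and all allocations of a given load (Theorem~\ref{thm:lower}).
\item Together, these give the minimax rate up to an absolute constant, simultaneously in the number of devices, the redundancy, the straggler probability and the compression error (Corollary~\ref{cor}).
\end{itemize}

Section~\ref{sec:model} sets up the problem, and Section~\ref{sec:method} describes MODCO. Section~\ref{sec:analysis} states and discusses the bounds, and Section~\ref{sec:conc} concludes. The appendices contain the proofs.

\section{Problem Model}
\label{sec:model}
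As in \cite{source}, a server and $N$ devices minimize
\begin{equation}
F(\bt)=\sum_{k=1}^M f_k(\bt),\qquad \bt\in\mathbb R^D,
\end{equation}
where $f_k$ is the differentiable loss of the $k$-th data subset. Before training, device $i$ receives the subsets indexed by $\mathcal S_i$, and subset $k$ is held by $d_k\ge1$ devices. The allocation has \emph{load} $\ell$ if $|\mathcal S_i|\le\ell$ for all $i$. Its \emph{redundancy} is
\[
d\triangleq N\ell/M\ge 1 .
\]
When all devices are fully loaded, $d$ is the average of the $d_k$.

In iteration $t=0,\dots,T$, the server broadcasts the model $\bt^t$. Each device straggles with probability $p<1$, independently across devices and iterations. Each non-straggler chooses one vector $\mathbf x\in\mathbb R^D$ and sends $\C(\mathbf x)$, where $\C:\mathbb R^D\to\mathbb R^D$ is the compression function. The server knows the sender of each message. If $\C$ is random, every call uses fresh randomness. The server and the devices also share a source of random numbers, called the \emph{seed}, which is independent of the stragglers and of $\C$.

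Two deterministic examples of $\C$ are used in \cite{source}. Top-$K$ sparsification keeps $K$ entries of largest magnitude and sets the rest to zero. Grouped sign-bit quantization splits the coordinates into blocks and replaces each entry by its sign times the mean magnitude in its block.

Our lower bound covers a wider class of methods. We call a method \emph{admissible} if it obeys the following rules.
\begin{itemize}
\item Its allocation has load $\ell$ and is fixed before training, independently of the losses.
\item The server computes $\bt^t$, and arbitrary messages to the devices, from the seed and the replies received before iteration $t$.
\item In each iteration, every device may evaluate its own $f_k$ and $\nabla f_k$ at $J$ adaptively chosen points, where $J$ is any finite number independent of $D$. It may remember everything and feed any vector to $\C$.
\item Devices communicate only through the server.
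\end{itemize}

\section{MODCO: Modular Gradient Coding}
\label{sec:method}
Let $L$ be the smoothness constant of $F$ and $\delta$ the relative compression error (Assumptions~\ref{as:smooth} and~\ref{as:comp} below). Put
\begin{equation}
\rho\triangleq p+(1-p)\delta,\qquad \kappa\triangleq\ln(1/\rho)\ge(1-p)(1-\delta).
\end{equation}
We assume $\rho>0$, since otherwise exact gradient descent is available.

Before training, we form $G$ disjoint groups of $r$ devices. All devices in group $a$ must be able to compute the same vector $\mathbf g_a(\bt)$, and these vectors must satisfy $\sum_{a=1}^G\mathbf g_a=\nabla F$. We use two groupings.
\begin{itemize}
\item \textbf{Arbitrary allocation.} Take $G=N$, $r=1$ and $\mathbf g_i=\sum_{k\in\mathcal S_i}\nabla f_k/d_k$. Up to scaling, this is the coded gradient of \cite{bitar,source}.
\item \textbf{Fractional repetition} \cite{tandon}. Split the subsets into $G=\lceil M/\ell\rceil$ batches of size at most $\ell$, and give each batch to its own $r=\lfloor N/G\rfloor$ devices. Let $\mathbf g_a$ be the sum of the gradients in batch $a$. Any remaining devices stay idle.
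\end{itemize}
Fix the parameters
\begin{equation}
\label{eq:par}
P=10^8,\qquad Q=10^{12}G,\qquad h=\frac PQ,\qquad R=2\left\lceil\frac{48\ln(10^{18}G)}{r\kappa}\right\rceil .
\end{equation}
Training proceeds in \emph{stages} of $R$ iterations. Throughout a stage, the server broadcasts the same model $\bt$ and the same scale $\lambda>0$. All random objects below are drawn independently from the seed, afresh in every stage.

\textbf{Modular encoding.} Let $D'$ be the least power of two with $D'\ge D$. Take the first $D$ columns of a $D'\times D'$ Hadamard matrix with entries $\pm1$, and multiply each column by a uniform random sign. The resulting matrix $\mathbf W$ satisfies $\mathbf W^\top\mathbf W=D'\mathbf I$. Call its rows $\mathbf w_1,\dots,\mathbf w_{D'}$. Draw also $\mathbf w_0\sim\mathcal N(\mathbf 0,\mathbf I_D)$, which will detect a scale that is far too small. The symbols of group $a$ are
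\begin{equation}
\label{eq:sym}
q_{a,j}=\operatorname{round}\left(\frac{\langle\mathbf w_j,\mathbf g_a(\bt)\rangle}{\lambda h}\right)\bmod Q,\qquad j=0,\dots,D'.
\end{equation}
Since $D'+1\le2D$, we can pad this list with zeros to length $2D$. The first $D$ symbols are sent during the first $R/2$ iterations of the stage, and the other $D$ during the rest.

\textbf{Transmission.} Define an input law $\nu$ and a score $\psi$ by
\begin{equation}
\label{eq:score}
\begin{cases}
\nu\text{ uniform on }\{-1,1\},\quad \psi(x,y)=e^{xy/4}, & \text{if }\rho\ge1/16,\\
\nu\text{ uniform on }[-1,1],\quad \psi(x,y)=\big(\rho/3+(x-y)^2\big)^{-1}, & \text{if }\rho<1/16.
\end{cases}
\end{equation}
For every device $i$, iteration $t$, index $j$ and value $q\in\mathbb Z_Q$, draw $X^t_{i,j}(q)\sim\nu$. A non-straggler $i$ in group $a$ collects the entries $X^t_{i,j}(q_{a,j})$ for the $D$ current indices into a vector $\mathbf x_i^t$. It sends $\C(\boldsymbol\Pi_i^t\mathbf x_i^t)$, where $\boldsymbol\Pi_i^t$ is a uniform random permutation matrix.

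The server undoes the permutation and clips every entry to $[-1,1]$, obtaining numbers $Y^t_{i,j}$. For a straggler it sets $Y^t_{i,j}=0$. At the end of the stage it decodes
\begin{equation}
\label{eq:dec}
\hat q_{a,j}\in\arg\max_{q\in\mathbb Z_Q}\prod_{i,t}\psi\big(X^t_{i,j}(q),Y^t_{i,j}\big).
\end{equation}
The product runs over the $r$ devices of group $a$ and the $R/2$ iterations that carry index $j$.

\textbf{Model and scale update.} Let $b_j$ be the representative in $[-P/2,P/2)$ of $h\sum_a\hat q_{a,j}$ modulo $P$. The server estimates $\nabla F(\bt)/\lambda$ by
\begin{equation}
\label{eq:est}
\hat{\mathbf v}=\frac1{D'}\mathbf W^\top(b_1,\dots,b_{D'})^\top .
\end{equation}
It \emph{accepts} the stage if $|b_0|\le6$ and $\|\hat{\mathbf v}\|\le2$, and \emph{rejects} it otherwise. The next stage uses
\begin{equation}
\label{eq:upd}
(\bt^+,\lambda^+)=
\begin{cases}
\big(\bt-\frac{\lambda}{L}\hat{\mathbf v},\ \lambda(\frac12+2\|\hat{\mathbf v}\|)\big), & \text{if accepted},\\
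(\bt,\ 2\lambda), & \text{if rejected}.
\end{cases}
\end{equation}

Algorithm~\ref{alg} summarizes the method. It is admissible with $J=1$. Devices keep no error vectors and need no acknowledgments. Every input of $\C$ lies in $[-1,1]^D$, and nothing bypasses $\C$ on the uplink.

\begin{algorithm}
\caption{MODCO}\label{alg}
\textbf{Input:} model $\bt=\bt^0$, scale $\lambda=\lambda_0$, and a grouping $(G,r)$\;
\For{each stage}{
\For{each of the $R$ iterations $t$ of the stage}{
\textbf{Server:} broadcast $\bt^t=\bt$ and $\lambda$\;
\textbf{Each non-straggler $i$:} compute \eqref{eq:sym} and send $\C(\boldsymbol\Pi_i^t\mathbf x_i^t)$\;
}
\textbf{Server:} decode by \eqref{eq:dec}, form \eqref{eq:est}, and update $(\bt,\lambda)$ by \eqref{eq:upd}\;
}
\end{algorithm}

\section{Convergence Analysis}
\label{sec:analysis}
We keep three of the five assumptions of \cite{source}. Norms are Euclidean, and $O(\cdot)$ and $\Theta(\cdot)$ hide only absolute constants in our bounds.

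\begin{assumption}\label{as:smooth}
$\|\nabla F(\mathbf x)-\nabla F(\mathbf y)\|\le L\|\mathbf x-\mathbf y\|$ for all $\mathbf x,\mathbf y$.
\end{assumption}
\begin{assumption}\label{as:gap}
$F\ge F^*$ everywhere, and $F(\bt^0)-F^*\le\Delta$ for some $\Delta>0$.
\end{assumption}
\begin{assumption}\label{as:comp}
For some $0\le\delta<1$, $\E\|\C(\mathbf x)-\mathbf x\|^2\le\delta\|\mathbf x\|^2$ for all $\mathbf x$.
\end{assumption}

The performance measure is the one used in \cite{source}, and it counts every iteration of every stage:
\[
\mathcal E_T\triangleq\frac1{T+1}\sum_{t=0}^T\E\|\nabla F(\bt^t)\|^2 .
\]
Theorem~1 of \cite{source} shows that $\mathcal E_T$ decays as $1/\sqrt T$ for COCO-EF. It assumes in addition that $\delta<1/2$, that any two subsets $k\ne k'$ have exactly $d_kd_{k'}/N$ common holders (pairwise balance), and that
\begin{align}
\|\nabla f_k(\bt)-\tfrac1M\nabla F(\bt)\|&\le\beta &&\forall k,\bt,\label{eq:het}\\
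\E\Big\|\sum_{i=1}^N[\mathbf x_i-\C(\mathbf x_i)]\Big\|^2&\le q_A\Big\|\sum_{i=1}^N\mathbf x_i\Big\|^2 &&\forall\mathbf x_1,\dots,\mathbf x_N,\label{eq:disc}
\end{align}
with $q_A<\delta+1/2$. Two elementary propositions, proved in Appendix~\ref{app:prop}, explain why we drop \eqref{eq:disc} and why we change the method.

\begin{proposition}\label{prop:disc}
Let $N\ge3$. Condition \eqref{eq:disc} fails, for every $q_A$, for top-$K$ sparsification with $1\le K<D$. It also fails for grouped sign-bit quantization with a block of size at least two.
\end{proposition}

One may instead impose \eqref{eq:disc} only along the iterates, as in \cite{lili}. It then becomes a hypothesis about the run itself.

\begin{proposition}\label{prop:coco}
Let $\C$ be the identity, let $M$ be even, and let the allocation be pairwise balanced with equal $d_k$. Put $\varsigma^2=\frac{p\beta^2}{1-p}\sum_k(\frac1{d_k}-\frac1N)$. For every $T\ge1$ and every constant learning rate, there are losses and an initial model satisfying Assumptions~\ref{as:smooth}--\ref{as:gap} and \eqref{eq:het} on which COCO-EF has
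$\mathcal E_T\ge\frac18\min\{L\Delta,\sqrt{L\Delta\varsigma^2/T}\}$.
\end{proposition}

\subsection{Upper bound}
The first lemma shows that the symbols survive compression and straggling.

\begin{lemma}\label{lem:channel}
Under Assumption~\ref{as:comp}, for any values of the symbols and any $a,j$,
\[
\Pr(\hat q_{a,j}\ne q_{a,j})\le Q\rho^{rR/48}\le10^{-24}/G .
\]
\end{lemma}
\begin{proof}The proof is in Appendix~\ref{app:channel}.\end{proof}

For a stage with state $(\bt,\lambda)$, write $\mathbf v=\nabla F(\bt)/\lambda$ and $s=\|\mathbf v\|$. Call the stage \emph{sound} if it is accepted with $\|\hat{\mathbf v}-\mathbf v\|\le1/20$, or rejected with $s>1$.

\begin{lemma}\label{lem:sound}
Under Assumption~\ref{as:comp}, conditioned on the past, a stage is sound with probability at least $1-10^{-5}$. This holds for every $\lambda>0$ and all values of the local gradients.
\end{lemma}
\begin{proof}The proof is in Appendix~\ref{app:sound}.\end{proof}

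This failure probability does not decrease with $T$, so unsound stages may keep occurring. The scale update absorbs them, which is how we avoid a factor $\ln T$. Define
\begin{equation}
R^*\triangleq1+\frac{\ln(N/d)}{d\kappa}.
\end{equation}

\begin{theorem}[Convergence of MODCO]\label{thm:upper}
Under Assumptions~\ref{as:smooth}--\ref{as:comp}, MODCO with $\lambda_0=\sqrt{2L\Delta}$ satisfies
\begin{equation}
\label{eq:upper}
\mathcal E_T\le\frac{6RL\Delta}{T+1}\qquad\text{for every }T\ge0 .
\end{equation}
Here $R=O(1+\ln(2N)/\kappa)$ for an arbitrary allocation, and $R=O(R^*)$ for fractional repetition with $d\le N/2$. For any other $\lambda_0>0$, \eqref{eq:upper} holds with $6L\Delta$ replaced by $5L\Delta+\lambda_0^2/8+4\|\nabla F(\bt^0)\|^3/\lambda_0$.
\end{theorem}
\begin{proof}The proof is in Appendix~\ref{app:upper}.\end{proof}

\subsection{Lower bound}
Call a set $\mathcal A$ of devices \emph{almost covering} if, for some device $i$, the devices in $\mathcal A\cup\{i\}$ together hold all $M$ subsets. We will construct losses on which each step of progress requires hearing from such a set. The next lemma shows that no allocation makes this quick.

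\begin{lemma}\label{lem:cover}
Fix any allocation of load $\ell$ with $d\le N/2$, and let $\tau=\lfloor\ln(N/d)/(384d\kappa)\rfloor$. Let $\mathcal A$ contain each device independently with probability $1-\rho^\tau$. Then $\mathcal A$ is almost covering with probability at most $1/2$.
\end{lemma}
\begin{proof}The proof is in Appendix~\ref{app:cover}.\end{proof}

\begin{theorem}[Lower bound]\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Fix $N,M,\ell$ with $1\le d\le N/2$, fix $p,\delta\in[0,1)$ with $\rho>0$, and let $L,\Delta,\beta>0$, $T\ge0$ and $J\ge1$. There are a dimension $D$ and a compression function satisfying Assumption~\ref{as:comp} such that every admissible method started at $\bt^0=\mathbf 0$ has
\begin{equation}
\mathcal E_T\ge\E\min_{t\le T}\|\nabla F(\bt^t)\|^2\ge c\min\left\{\frac{R^*L\Delta}{T+1},\ L\Delta,\ \beta^2\right\}
\end{equation}
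on some infinitely differentiable losses that satisfy Assumptions~\ref{as:smooth}--\ref{as:gap} and \eqref{eq:het}.
\end{theorem}
\begin{proof}The proof is in Appendix~\ref{app:lower}.\end{proof}

The first term attains the minimum once $T$ is large, so the two theorems match.

\begin{corollary}[Minimax rate]\label{cor}
Let $1\le d\le N/2$, $0<\beta\le\infty$ and $T+1\ge R^*\max\{1,L\Delta/\beta^2\}$. Consider the worst case of $\mathcal E_T$ over all dimensions, compression functions and losses that satisfy Assumptions~\ref{as:smooth}--\ref{as:comp} and \eqref{eq:het}. Its infimum over admissible methods is
\[
\Theta\left(\frac{L\Delta}{T+1}\left[1+\frac{\ln(N/d)}{d\,\ln\frac1{p+(1-p)\delta}}\right]\right).
\]
\end{corollary}

Several consequences are worth noting.
\begin{itemize}
\item Stragglers and compression enter only through $\rho$, so redundancy offsets both in the same way. The order $L\Delta/T$ of centralized gradient descent is attainable exactly when $\ln(N/d)=O(d\kappa)$.
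\item For large $T$, a heterogeneity bound does not help. The rate is the same for every $\beta>0$ as for $\beta=\infty$.
\item Lemma~\ref{lem:channel} uses Assumption~\ref{as:comp} only on inputs drawn from $\nu$. Grouped sign-bit quantization leaves vectors in $\{\pm1\}^D$ unchanged, so for it we may run MODCO with $\rho=\max\{p,1/16\}$. Fractional repetition then gives $\mathcal E_T=O\big(\frac{L\Delta}{T+1}[1+\frac{\ln(N/d)}{d(1-p)}]\big)$. This is free of $D$, although $\delta$ can be as large as $1-1/D$.
\item Suppose that the device losses, normalized to have mean $F$, are also smooth. Let $\hat L\ge L$ bound the quadratic mean of their smoothness constants. With exact initial gradient estimates, EF21-PP \cite{ef21pp} guarantees $O\big(\frac{\hat L\Delta}{(1-p)(1-\delta)T}\big)$. The ratio of this bound to ours, with fractional repetition, is at least of order
\[
\frac{\hat L}{L}\min\left\{\frac1{(1-p)(1-\delta)},\ \frac d{\ln(N/d)}\right\}.
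\]
Exact pairwise balance with equal $d_k$ already requires $d\ge\sqrt N$, because $d_k^2/N$ must be a positive integer.
\item For unbiased compression with relative variance $\omega$, DASHA-PP \cite{dasha} guarantees $O\big(\frac\Delta T[L+\frac{(1+\omega)\hat L}{(1-p)\sqrt N}]\big)$. Dividing such a compression function by $1+\omega$ gives $1-\delta=1/(1+\omega)$. Our bound thus replaces $\hat L/\sqrt N$ by $L\ln(N/d)/d$. If $d$ is small and $\hat L$ is close to $L$, the bounds of \cite{ef21pp,dasha} can be smaller than ours. This is consistent with Theorem~\ref{thm:lower}, which does not restrict $\hat L$.
\end{itemize}

\section{Conclusions}
\label{sec:conc}
We determined the minimax rate of DL with redundant data, biased compression and random stragglers. The rate is $\Theta(R^*L\Delta/T)$, and MODCO attains it when the global loss is smooth and bounded below. This improves the $O(1/\sqrt T)$ guarantee of \cite{source} and removes its conditions on heterogeneity, compression discrepancy and compression level.

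The results concern the order of the rate, and we report no experiments. The constants in \eqref{eq:par} were chosen to keep the proofs short, and the decoder \eqref{eq:dec} searches over $Q$ values per symbol, so a practical version would need tuning and a structured code. The lower bound is a worst case over dimensions and compression functions. We also leave open the short-horizon regime $T+1<R^*L\Delta/\beta^2$, in which small heterogeneity can help.

\appendices
\section{Proofs of Propositions \ref{prop:disc} and \ref{prop:coco}}
\label{app:prop}
\emph{Proposition~\ref{prop:disc}.} Suppose that $\C$ fixes $\mathbf x_1$ and $\mathbf x_2$. Put $\mathbf x_3=-\mathbf x_1-\mathbf x_2$, and let all other inputs be zero. The right side of \eqref{eq:disc} vanishes, so $\C$ must also fix $\mathbf x_3$.

For top-$K$, let $\mathbf x_1$ be the indicator of the first $K$ coordinates and $\mathbf x_2$ the indicator of coordinate $K+1$. Then $\mathbf x_3$ has $K+1$ nonzero entries and is not fixed. For sign-bit quantization, let $\mathbf x_1$ be the all-ones vector, and obtain $\mathbf x_2$ by flipping one sign in a block of size $n\ge2$. In that block, $\C$ maps the entries $-2$ of $\mathbf x_3$ to $-2(n-1)/n$. \qed

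\emph{Proposition~\ref{prop:coco}.} We adapt the standard quadratic example for stochastic gradient descent. With $\C$ the identity and learning rate $\gamma$, the update of COCO-EF is
\[
\bt^{t+1}=\bt^t-\gamma\sum_i\frac{I_i^t}{1-p}\sum_{k\in\mathcal S_i}\frac{\nabla f_k(\bt^t)}{d_k},
\]
where $I_i^t$ indicates a non-straggler. Let $L'=\frac12\min\{L,1/(\gamma T)\}$, and take
\[
F=\tfrac12(L\theta_1^2+L'\theta_2^2),\qquad f_k=F/M+(-1)^k\beta\theta_1,\qquad \bt^0=(0,\sqrt{2\Delta/L'}).
\]
The update direction has conditional mean $\nabla F$. By pairwise balance, its first coordinate has conditional variance
\[
\frac p{1-p}\Big[\sum_k\Big(\frac1{d_k}-\frac1N\Big)(\partial_1f_k)^2+\frac{(\partial_1F)^2}N\Big]\ge\varsigma^2,
\]
since $\sum_k(\partial_1f_k)^2\ge M\beta^2$. With $x=\gamma L$, we obtain for $t\le T$
\[
\E(\partial_1F(\bt^t))^2\ge\varsigma^2x^2\sum_{n=0}^{t-1}(1-x)^{2n},\qquad
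\E(\partial_2F(\bt^t))^2\ge2L'\Delta(1-\gamma L')^{2t}\ge\frac{L'\Delta}2 .
\]
If $xT<1$, the second bound equals $L\Delta/4$, and we are done. Otherwise let $t\ge T/2$. For $x\ge1$, the term $n=0$ makes the first bound at least $\varsigma^2x$. For $x<1$, the geometric sum makes it at least $\varsigma^2x(1-e^{-1})/2$. In both cases
\[
\E\|\nabla F(\bt^t)\|^2\ge\frac{\varsigma^2\gamma L}4+\frac\Delta{4\gamma T}\ge\frac12\sqrt{L\Delta\varsigma^2/T}.
\]
At least half of the indices $0,\dots,T$ satisfy $t\ge T/2$. \qed

\section{Proof of Lemma \ref{lem:channel}}
\label{app:channel}
Fix the symbols, a group $a$, an index $j$ and a wrong value $q\ne q_{a,j}$. For one device and one iteration, write $X=X^t_{i,j}(q_{a,j})$, $X'=X^t_{i,j}(q)$ and $Y=Y^t_{i,j}$. The entry $X'$ is never transmitted, so it is independent of $(X,Y)$. The triples $(X,X',Y)$ are independent across the $rR/2$ pairs $(i,t)$.

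The entries of $\mathbf x=\mathbf x_i^t$ are i.i.d., so $\boldsymbol\Pi\mathbf x$ is independent of $\boldsymbol\Pi=\boldsymbol\Pi_i^t$. Hence the error $\C(\boldsymbol\Pi\mathbf x)-\boldsymbol\Pi\mathbf x$ is also independent of $\boldsymbol\Pi$. After the permutation is undone, index $j$ receives a uniformly chosen coordinate of this error. By Assumption~\ref{as:comp}, its second moment is at most $\delta\,\E X^2$. Clipping cannot increase the error, and a straggler has error $X$. Therefore
\begin{equation}
\label{eq:mse}
\E(X-Y)^2\le\rho\,\E X^2 .
\end{equation}
We claim that $Z\triangleq\E[\psi(X',Y)/\psi(X,Y)]\le\rho^{1/24}$.

Let $\rho\ge1/16$. Then $X'$ equals $X$ or $-X$ with equal probability, so $Z=\frac12+\frac12\E e^{-XY/2}$. Since $X^2=1$, $|Y|\le1$ and $e^{-z}\le1-z+z^2$ for $|z|\le1/2$,
\[
e^{-XY/2}\le1-\frac{XY}2+\frac{Y^2}4=1+\frac{(X-Y)^2-1}4 .
\]
By \eqref{eq:mse}, $Z\le1-(1-\rho)/8\le e^{-(1-\rho)/8}$. The claim follows because $\ln(1/\rho)\le3(1-\rho)$ on $[1/16,1]$.

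Let $\rho<1/16$. For every $y$, we have $\E\psi(X',y)\le\frac12\int_{\mathbb R}\psi(x,y)\,dx=\frac\pi2\sqrt{3/\rho}$. Since $\E X^2=1/3$, \eqref{eq:mse} gives $\E[1/\psi(X,Y)]\le2\rho/3$. Thus $Z\le\pi\sqrt{\rho/3}\le2\sqrt\rho\le\rho^{1/4}$, and the claim follows again.

By independence and Markov's inequality, $q$ scores at least as high as $q_{a,j}$ with probability at most $Z^{rR/2}\le\rho^{rR/48}$. A union bound over $q$ gives the first inequality of the lemma. The second follows from \eqref{eq:par}, which gives $\rho^{rR/48}\le(10^{18}G)^{-2}$. \qed

\section{Proof of Lemma \ref{lem:sound}}
\label{app:sound}
Let $\alpha_j=\langle\mathbf w_j,\mathbf v\rangle$, and let $\mathcal B_j$ be the event that symbol $j$ of some group is decoded wrongly. We apply Lemma~\ref{lem:channel} conditionally on $\mathbf W$ and $\mathbf w_0$ and get $\Pr(\mathcal B_j)\le10^{-24}$. Outside $\mathcal B_j$, the identity $\sum_a\mathbf g_a=\nabla F$ gives
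\begin{equation}
\label{eq:cong}
b_j\equiv\alpha_j+e_j\pmod P,\qquad |e_j|\le Gh/2=5\cdot10^{-5},
\end{equation}
where $e_j$ is the total rounding error.

\emph{Case $s>10^6$.} Any rejection is sound. By \eqref{eq:cong}, acceptance requires either $\mathcal B_0$ or that $\alpha_0\sim\mathcal N(0,s^2)$ lies within distance $7$ of $P\mathbb Z$. A unimodal density $\varphi$ satisfies $\sum_{n\in\mathbb Z}\varphi(x+nP)\le1/P+\max\varphi$ for every $x$. Integrating over $x\in[-7,7]$ gives
\[
\Pr(\text{accept})\le10^{-24}+14\Big(\frac1P+\frac1{s\sqrt{2\pi}}\Big)<10^{-5}.
\]

\emph{Case $s\le10^6$.} For $j\ge1$, $\alpha_j$ is a Rademacher sum with variance $s^2$. Hence $\E\alpha_j^4\le3s^4$, and Hoeffding's inequality gives $\Pr(|\alpha_j|\ge P/4)\le2e^{-312}$. There are three possibilities:
\begin{itemize}
\item If $|\alpha_j|<P/4$ and $\mathcal B_j$ does not occur, then $b_j=\alpha_j+e_j$.
\item If $|\alpha_j|<P/4$ and $\mathcal B_j$ occurs, then $|b_j-\alpha_j|\le P$.
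\item If $|\alpha_j|\ge P/4$, then $|b_j-\alpha_j|\le P/2+|\alpha_j|\le3|\alpha_j|$.
\end{itemize}
Using the Cauchy--Schwarz inequality for the third, we obtain
\[
\E(b_j-\alpha_j)^2\le2.5\cdot10^{-9}+10^{16}\cdot10^{-24}+9\sqrt6\cdot10^{12}e^{-156}\le2\cdot10^{-8}.
\]
Since $\mathbf W^\top\mathbf W=D'\mathbf I$, we have $\|\hat{\mathbf v}-\mathbf v\|^2\le\frac1{D'}\sum_{j=1}^{D'}(b_j-\alpha_j)^2$. Markov's inequality now gives $\Pr(\|\hat{\mathbf v}-\mathbf v\|>1/20)\le8\cdot10^{-6}$.

If $\|\hat{\mathbf v}-\mathbf v\|\le1/20$, the stage is unsound only when it is rejected with $s\le1$. In that case $\|\hat{\mathbf v}\|\le2$, so $|b_0|>6$. By \eqref{eq:cong}, this requires $\mathcal B_0$ or $|\alpha_0|>5$. For $s\le1$, these two events have total probability below $10^{-6}$. \qed

\section{Proof of Theorem \ref{thm:upper}}
\label{app:upper}
Consider the nonnegative potential
\begin{equation}
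V(\bt,\lambda)=5L\big(F(\bt)-F^*\big)+\frac{\lambda^2}8+\frac{4\|\nabla F(\bt)\|^3}\lambda\,\mathbf 1\{\|\nabla F(\bt)\|>\lambda\}.
\end{equation}
The second term pays for a scale that is too large, and the third for a scale that is too small. Fix a stage, condition on the past, and put $U=[V(\bt^+,\lambda^+)-V(\bt,\lambda)]/\lambda^2$. We show that $\E U\le-s^2$.

\emph{Sound acceptance.} By Assumption~\ref{as:smooth},
\[
\frac{L[F(\bt^+)-F(\bt)]}{\lambda^2}\le-\langle\mathbf v,\hat{\mathbf v}\rangle+\frac{\|\hat{\mathbf v}\|^2}2=\frac{\|\hat{\mathbf v}-\mathbf v\|^2-s^2}2\le\frac1{800}-\frac{s^2}2 .
\]
Also, $\|\nabla F(\bt^+)\|\le\lambda(s+\|\hat{\mathbf v}\|)\le\lambda(2\|\hat{\mathbf v}\|+\frac1{20})\le\lambda^+$. The third term of $V$ therefore vanishes after the update. Finally, $(\lambda^+/\lambda)^2\le(0.6+2s)^2\le0.72+8s^2$. Adding the contributions gives
\begin{equation}
\label{eq:acc}
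U\le\frac1{160}-\frac52s^2+s^2-0.035\le-1.5s^2-0.028 .
\end{equation}

\emph{Sound rejection.} Here $s>1$, the model is unchanged and $\lambda$ doubles. The third term of $V$ is at least halved, so
\begin{equation}
\label{eq:rej}
U\le\frac38-2s^3\le-1.5s^3-\frac18 .
\end{equation}

\emph{Any outcome.} Rule \eqref{eq:upd} always gives $\|\bt^+-\bt\|\le2\lambda/L$ and $1/2\le\lambda^+/\lambda\le9/2$. Hence $L[F(\bt^+)-F(\bt)]\le(2s+2)\lambda^2$ and $\|\nabla F(\bt^+)\|\le(s+2)\lambda$. It follows that
\begin{equation}
\label{eq:any}
U\le10(s+1)+3+8(s+2)^3\le
\begin{cases}1043,&s\le3,\\39s^3,&s>3.\end{cases}
\end{equation}

If $s\le3$, then Lemma~\ref{lem:sound} and \eqref{eq:acc}--\eqref{eq:any} give
\[
\E U\le-(1-10^{-5})(1.5s^2+0.028)+1043\cdot10^{-5}\le-s^2 .
\]
If $s>3$, a sound acceptance is impossible, because it forces $s\le2+1/20$. Thus
\[
\E U\le-(1-10^{-5})\,1.5s^3+39\cdot10^{-5}s^3\le-s^2 .
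\]
In both cases the conditional expectation of $V(\bt^+,\lambda^+)$ is at most $V(\bt,\lambda)-\|\nabla F(\bt)\|^2$. We sum over the stages. Each model is kept for $R$ iterations, so
\[
\sum_{t=0}^T\E\|\nabla F(\bt^t)\|^2\le R\,V(\bt^0,\lambda_0).
\]
This is the claim for general $\lambda_0$. Assumptions~\ref{as:smooth}--\ref{as:gap} imply $\|\nabla F(\bt^0)\|^2\le2L\Delta$. For $\lambda_0=\sqrt{2L\Delta}$, the third term of $V(\bt^0,\lambda_0)$ therefore vanishes, and $V(\bt^0,\lambda_0)\le5.25L\Delta$. This proves \eqref{eq:upper}.

The bounds on $R$ follow from \eqref{eq:par}. For an arbitrary allocation, $G=N$ and $r=1$. For fractional repetition, $G=\lceil N/d\rceil\le\min\{N,2N/d\}$, so $r\ge N/(2G)\ge d/4$. Moreover, $\ln(10^{18}G)=O(\ln(N/d))$ when $N/d\ge2$. \qed

\section{Proof of Lemma \ref{lem:cover}}
\label{app:cover}
Put $\mu=d/N=\ell/M\le1/2$ and $\zeta=\rho^\tau$. The choice of $\tau$ gives $\zeta^{-d}\le\mu^{-1/384}$.

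Suppose that $\mu\ge1/64$. Then
\[
\Pr(\mathcal A=\emptyset)=\zeta^N\ge\exp\Big(-\frac{\ln(1/\mu)}{384\mu}\Big)\ge\frac12 .
\]
The empty set is not almost covering, since $\ell<M$.

Suppose that $\mu<1/64$. Since $\sum_kd_k\le Md$, the set $\mathcal K=\{k:d_k\le2d\}$ has at least $M/2$ elements. Hence
\begin{equation}
\label{eq:small}
\frac{\ell\,\zeta^{-2d}}{|\mathcal K|}\le2\mu\zeta^{-2d}\le2\sqrt\mu\le\frac14 .
\end{equation}
Define
\[
Z=\frac1{|\mathcal K|}\sum_{k\in\mathcal K}\zeta^{-d_k}\,\mathbf 1\{\text{no device in $\mathcal A$ holds subset }k\},
\]
so that $\E Z=1$. Let $d_{kk'}$ be the number of devices that hold both $k$ and $k'$, with $d_{kk}=d_k$. The covariance of the terms $k$ and $k'$ in the sum is $\zeta^{-d_{kk'}}-1$. By convexity of $x\mapsto\zeta^{-x}$ on $[0,d_k]$, this is at most $(d_{kk'}/d_k)\zeta^{-2d}$. The load constraint gives $\sum_{k'}d_{kk'}\le d_k\ell$. By \eqref{eq:small}, it follows that $\operatorname{Var}Z\le1/4$.

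If $\mathcal A$ is almost covering, it misses at most $\ell$ subsets, so $Z\le1/4$ by \eqref{eq:small}. Chebyshev's inequality bounds the probability of this event by $(1/4)/(3/4)^2<1/2$. \qed

\section{Proof of Theorem \ref{thm:lower}}
\label{app:lower}
We build a chain of $B$ hidden sign vectors that must be found in order. Each vector is split into $M$ additive shares, one per subset. A device sees its shares of a vector only at points aligned with the preceding vector, and any $M-1$ shares reveal too little to make progress.

\subsection{The losses}
Let $D=Bm$, and write $\mathbf x=(\mathbf x_1,\dots,\mathbf x_B)$ with $\mathbf x_j\in\mathbb R^m$. The parameters of \emph{level} $j$ are a vector $\mathbf u_j\in\{\pm1\}^m$ and masks $\mathbf z_{1,j},\dots,\mathbf z_{M,j}\in\mathbb R^m$ with $\sum_k\mathbf z_{k,j}=\mathbf 0$. With $\tanh$ applied entrywise, define
\[
\boldsymbol\sigma(\mathbf x_j)=\frac1m\tanh(\sqrt m\,\mathbf x_j),\qquad y_j=\langle\mathbf u_j,\boldsymbol\sigma(\mathbf x_j)\rangle .
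\]
Both $\boldsymbol\sigma$ and its Jacobian have norm at most $1/\sqrt m$. Moreover, $|y_j|$, $\|\nabla y_j\|$ and $\|\nabla^2y_j\|$ are at most $1$.

Fix a nondecreasing $C^\infty$ function $\chi$ that equals $0$ on $(-\infty,1/8]$ and $1$ on $[1/4,\infty)$. Put $\Gamma=\chi^2$, so that $(\Gamma')^2\le4\|\chi'\|_\infty^2\Gamma$. Write $\Gamma_j=\Gamma(y_j)$ and $\Gamma_0=1$. Define
\begin{align}
\Phi(\mathbf x)&=\frac{\|\mathbf x\|^2}{10}-\sum_{j=1}^B\Gamma_{j-1}(1+y_j),\label{eq:Phi}\\
\phi_k(\mathbf x)&=\frac{\Phi(\mathbf x)}M-\sum_{j=1}^B\omega_j\langle\mathbf z_{k,j},\boldsymbol\sigma(\mathbf x_j)\rangle,\qquad \omega_j=\Gamma_{j-1}\prod_{n=j}^B(1-\Gamma_n).\label{eq:phi}
\end{align}
Then $\sum_k\phi_k=\Phi$. Let $\phi_k^{(j)}$ be obtained by replacing $\Gamma_j,\dots,\Gamma_B$ by zero in \eqref{eq:Phi} and \eqref{eq:phi}.

\begin{lemma}\label{lem:chain}
There are absolute constants $L_0$ and $\beta_0$ such that the following hold.
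\begin{enumerate}
\item[(a)] $\Phi$ is $L_0$-smooth, and $\Phi(\mathbf 0)-\inf\Phi\le2B$.
\item[(b)] If $y_B<1/4$, then $\|\nabla\Phi\|\ge1/10$.
\item[(c)] If all masks have norm at most $32\sqrt m$, then $\|\nabla\phi_k-\nabla\Phi/M\|\le\beta_0$ everywhere.
\item[(d)] $\phi_k^{(j)}=\phi_k$ on the open set $\mathcal U_j=\{\mathbf x:y_n<1/8\text{ for all }n\ge j\}$. The function $\phi_k^{(j)}$ is determined by the levels below $j$ and the share $\mathbf s_{k,j}=\mathbf u_j/M+\mathbf z_{k,j}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) View the sum in \eqref{eq:Phi} as a function of $(y_1,\dots,y_B)\in[-1,1]^B$. Its first partial derivatives are bounded by an absolute constant, and its Hessian is tridiagonal with entries bounded likewise. The $y_j$ depend on disjoint blocks, and their gradients and Hessians have norm at most $1$. The chain rule therefore bounds $\|\nabla^2\Phi\|$ by an absolute constant. Also, $\Phi(\mathbf 0)=-1$ and $\Phi\ge-2B$.

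(b) Let $j$ be the first index with $y_j<1/4$, so that $\Gamma_{j-1}=1$. Put $\eta_l=\sqrt m\,u_{j,l}x_{j,l}$ for $l=1,\dots,m$. Then
\[
\sqrt m\,u_{j,l}\frac{\partial\Phi}{\partial x_{j,l}}=\frac{\eta_l}5-A\operatorname{sech}^2\eta_l,\qquad A=1+\Gamma'(y_j)(1+y_{j+1})\ge1,
\]
with $A=1$ if $j=B$. Since $\operatorname{sech}^21>2/5$, this expression is at most $-1/5$ whenever $\eta_l\le1$. At least $m/4$ indices have $\eta_l\le1$, for otherwise $y_j=\frac1m\sum_l\tanh\eta_l\ge\frac34\tanh1-\frac14>\frac14$. Hence $\|\nabla\Phi\|^2\ge1/100$.

(c) Let $c_j=\langle\mathbf z_{k,j},\boldsymbol\sigma(\mathbf x_j)\rangle$ and $c_{B+1}=0$. Then $|c_j|\le32$ and $\|\nabla c_j\|\le32$. Consider independent trials $0,\dots,B$ with success probabilities $\Gamma_0,\dots,\Gamma_B$, and let $\iota$ be the last success. We have $\omega_j=\Pr(\iota=j-1)$, so $\sum_j\omega_jc_j=\E c_{\iota+1}$.

The gradient of this sum has two parts. Differentiating the $c_j$ contributes a vector of norm at most $32\sum_j\omega_j\le32$. For the other part, note that trial $n$ affects $\iota$ only if all later trials fail. This has probability $\pi_n=\prod_{n'>n}(1-\Gamma_{n'})$. The partial derivative with respect to $\Gamma_n$ is thus at most $64\pi_n$ in magnitude. The vectors $\nabla y_n$ are orthogonal, so this part has squared norm at most
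\[
\sum_{n=1}^B(64\pi_n)^2\Gamma'(y_n)^2\le128^2\|\chi'\|_\infty^2\sum_{n=1}^B\pi_n\Gamma_n\le128^2\|\chi'\|_\infty^2 .
\]
The last step uses $\pi_n\Gamma_n=\Pr(\iota=n)$. We may take $\beta_0=32+128\|\chi'\|_\infty$.

(d) On $\mathcal U_j$, the replaced factors already vanish. After the replacement, no level above $j$ appears. Level $j$ appears only in the term $-\Gamma_{j-1}[1/M+\langle\mathbf s_{k,j},\boldsymbol\sigma(\mathbf x_j)\rangle]$.
\end{proof}

With $\tau$ as in Lemma~\ref{lem:cover}, set
\begin{equation}
\label{eq:scale}
B=2\left\lceil\frac{T+1}{\tau+1}\right\rceil,\qquad
\varepsilon^2=\min\left\{\frac{L\Delta}{2L_0B},\frac{\beta^2}{\beta_0^2}\right\},\qquad
f_k(\bt)=\frac{L_0\varepsilon^2}L\,\phi_k\Big(\frac{L\bt}{L_0\varepsilon}\Big).
\end{equation}
Then $\nabla f_k=\varepsilon\nabla\phi_k$. If the masks obey the bound in (c), these losses satisfy Assumptions~\ref{as:smooth}--\ref{as:gap} and \eqref{eq:het}. We call such an instance \emph{valid}. From now on we use the variable $\mathbf x=L\bt/(L_0\varepsilon)$.

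Choose $m$ so large that
\begin{equation}
\label{eq:m}
(T+1)(NJ+1)Be^{-m/512}\le\frac14,\qquad MBe^{-m/2}\le\frac18 .
\end{equation}
Draw the levels independently. Let $\mathbf u_j$ be uniform on $\{\pm1\}^m$, and let
$\mathbf z_{k,j}=16(\boldsymbol\xi_{k,j}-\frac1M\sum_{k'}\boldsymbol\xi_{k',j})$,
where the $\boldsymbol\xi_{k,j}\sim\mathcal N(\mathbf 0,\mathbf I_m)$ are independent of each other and of $\mathbf u_j$. A standard Gaussian vector in $\mathbb R^m$ has norm above $2\sqrt m$ with probability at most $e^{-m/2}$. Each mask is such a vector times a factor below $16$. By \eqref{eq:m}, the instance is valid with probability at least $7/8$.

\subsection{One missing share prevents progress}
Fix $j$ and $k^*$. Let $\mathbf x$ be any measurable function of the levels below $j$ and the shares $(\mathbf s_{k,j})_{k\ne k^*}$. We claim that
\begin{equation}
\label{eq:guess}
\Pr(\mathbf x\notin\mathcal U_j)\le Be^{-m/512}.
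\end{equation}
Condition on the levels below $j$. For $n>j$, the vector $\mathbf u_n$ is independent of $\mathbf x$. Since $\|\boldsymbol\sigma\|^2\le1/m$, Hoeffding's inequality gives $\Pr(y_n\ge1/8)\le e^{-m/128}$.

For $n=j$, let $\mathbb P$ be the joint law of $\mathbf u_j$ and the $M-1$ shares. Given $\mathbf u_j$, the $l$-th coordinates of these shares form a Gaussian vector in $\mathbb R^{M-1}$, independently over $l$. Its mean is $u_{j,l}\mathbf 1/M$, and its covariance is $\boldsymbol\Sigma=256(\mathbf I-\mathbf 1\mathbf 1^\top/M)$. This matrix is invertible, and $\boldsymbol\Sigma\mathbf 1=(256/M)\mathbf 1$. Let $\mathbb P_0$ be the same law with the means set to zero. Then
\[
\E_{\mathbb P_0}\Big(\frac{d\mathbb P}{d\mathbb P_0}\Big)^2=\exp\Big(\frac{m\,\mathbf 1^\top\boldsymbol\Sigma^{-1}\mathbf 1}{M^2}\Big)=\exp\Big(\frac{m(M-1)}{256M}\Big)\le e^{m/256}.
\]
Under $\mathbb P_0$, the vector $\mathbf u_j$ is independent of $\mathbf x$, so $\mathbb P_0(y_j\ge1/8)\le e^{-m/128}$. By the Cauchy--Schwarz inequality, $\mathbb P(y_j\ge1/8)\le(e^{m/256}e^{-m/128})^{1/2}=e^{-m/512}$. A union bound over $n\ge j$ proves \eqref{eq:guess}.

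\subsection{The run of an admissible method}
Let $\C(\mathbf x)=\mathbf x$ with probability $1-\delta$, and $\C(\mathbf x)=\mathbf 0$ otherwise. This satisfies Assumption~\ref{as:comp}. A device is \emph{heard} in an iteration if it does not straggle and its message is not erased. These events are independent and have probability $1-\rho$. We draw all straggling and erasure coins in advance, independently of the instance. We also include all randomness of the method in the seed and condition on it. This fixes the allocation.

Divide the iterations into \emph{phases}. The first phase starts at iteration $0$. A phase ends with the first iteration after which the devices heard during that phase form an almost covering set. The phase lengths depend only on the coins and are i.i.d. By Lemma~\ref{lem:cover}, each length is at least $\tau+1$ with probability at least $1/2$. Hence, with probability at least $1/2$, at least $B/2$ of the first $B$ phases are this long. In that event, iterations $0,\dots,T$ all lie in phases $1,\dots,B$. Fix coins for which this happens.

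Consider a modified run in which evaluations during phase $j$ are answered with $\phi_k^{(j)}$ in place of $\phi_k$. Let iteration $t\le T$ lie in phase $j$, and let $\mathcal A$ be the set of devices heard in this phase before iteration $t$. By construction, $\mathcal A$ is not almost covering.

By Lemma~\ref{lem:chain}(d), the modified run before phase $j$ is determined by the levels below $j$. During phase $j$, the memory of a device is determined by those levels, its own shares $\mathbf s_{k,j}$ and the messages of the server. From a device that is not heard, the server receives either nothing or $\mathbf 0$, as dictated by the coins. By induction over the iterations, everything the server has received before iteration $t$ is determined by the levels below $j$ and the level-$j$ shares held in $\mathcal A$.

Consequently, $\bt^t$ and every point evaluated by device $i$ in iteration $t$ are determined by the levels below $j$ and the level-$j$ shares held in $\mathcal A\cup\{i\}$. Some subset $k^*$ is held by none of these devices, and $k^*$ can be chosen from the coins and the allocation alone. Thus \eqref{eq:guess} applies to each such point.

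There are at most $(T+1)(NJ+1)$ such points. By \eqref{eq:m}, with probability at least $3/4$, every point of every phase $j$ lies in $\mathcal U_j$. On this open set, $\phi_k^{(j)}$ and $\phi_k$ have the same values and gradients. The true run then coincides with the modified run, by induction over the evaluations. In particular, $y_B<1/8$ at every model. Lemma~\ref{lem:chain}(b) gives $\|\nabla F(\bt^t)\|\ge\varepsilon/10$ for all $t\le T$.

Over the instance, the seed and the coins, this conclusion and the validity of the instance hold together with probability at least $\frac12\cdot\frac34-\frac18=\frac14$. By averaging, some fixed valid instance satisfies
\[
\E\min_{t\le T}\|\nabla F(\bt^t)\|^2\ge\frac{\varepsilon^2}{400}.
\]
Finally, $B\le4\max\{1,(T+1)/(\tau+1)\}$ and $\tau+1\ge\max\{1,(R^*-1)/384\}\ge R^*/385$. Substituting these bounds into \eqref{eq:scale} proves the theorem. \qed

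\end{document}
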